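\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\spn}{sp}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}

\title{A Short Proof of the Performance-Loss Bound\\ for Dynamic Policy Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Azar, G\'omez and Kappen that the $\ell_\infty$-norm performance loss of dynamic policy programming (DPP) is controlled by the average of its approximation errors. We sum the update rule and obtain a single chain of inequalities, which bounds both the loss of the current policy and the error passed to the next iteration. The resulting bound is slightly stronger than the original one: the error-free term is halved, and the accumulated errors enter only through their span. The original theorem was printed without a factor $2$ that appears in its proof. We show by a one-state example that this factor cannot be reduced.
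\end{abstract}

\noindent\textbf{Keywords:} approximate dynamic programming, dynamic policy programming, error propagation, Markov decision processes, span seminorm.

\section{Introduction}

Large control problems are usually solved by dynamic programming with inexact updates, and one then needs to know how the errors affect the final policy. For approximate value iteration (AVI) and approximate policy iteration, the classical guarantee is
\[
\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{(1-\gamma)^2}\limsup_{k\to\infty}\|\epsilon_k\|,
\]
where $\gamma$ is the discount factor and $\pi_k$ and $\epsilon_k$ are the policy and the error of round $k$ \citep{BT96}. This bound gains nothing when errors cancel over time, as sampling errors do.

\citet{AGK} introduced \emph{dynamic policy programming} (DPP) to exploit such cancellation. Their main theorem bounds the loss in terms of the accumulated errors $E_j=\epsilon_0+\dots+\epsilon_j$:
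\begin{equation}\label{eq:agk}
\|Q^*-Q^{\pi_k}\|\le\frac{1}{(1-\gamma)(k+1)}\left[\frac{2\gamma\bigl(4V_{\max}+\frac{\log L}{\eta}\bigr)}{1-\gamma}+\kappa\sum_{j=0}^{k}\gamma^{k-j}\|E_j\|\right].
\end{equation}
Here $L$ is the number of actions, $\eta$ is an inverse temperature and $V_{\max}$ bounds the values. Section~4.1 of their preprint states \eqref{eq:agk} with $\kappa=1$, whereas Appendix~D, which contains the proof, states it with $\kappa=2$. The missing factor was pointed out by \citet{KUD17}. We show that \eqref{eq:agk} is false for every $\kappa<2$, so $\kappa=2$ is the theorem at full strength.

In this paper, we prove a bound that implies \eqref{eq:agk} with $\kappa=2$, under the same hypotheses. The original argument constructs auxiliary action-value functions, proves that they approach $Q^*$, and then transfers this estimate to the policy. We work directly with the gap $V^*-Q^*$. Once the update rule is summed, averaging it under the current policy gives an upper bound, and evaluating it at an optimal action gives a lower bound. The distance between the two controls the loss and obeys a scalar linear recursion.

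Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:dpp} recalls DPP, explains the idea of the proof and states the bound for exact updates. Section~\ref{sec:approx} states the general bound and its consequences. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:disc} discusses its scope. The whole proof of the main theorem is in Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

For a real function $f$ on a finite set, $\max f$ and $\min f$ are taken over the whole set. We write $\|f\|\triangleq\max|f|$ for the $\ell_\infty$-norm and $\spn(f)\triangleq\max f-\min f$ for the \emph{span}. The span is a seminorm, and $\spn(f)\le2\|f\|$. Inequalities between functions are pointwise, and empty sums are zero.

\subsection{Markov Decision Processes}

We consider a Markov decision process (MDP) with states $\X$, actions $\A$, transition kernel $P$, reward $r$ and discount factor $\gamma\in[0,1)$. Let $\Z\triangleq\X\times\A$.

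\begin{assumption}[Finite MDP]\label{asm}
The sets $\X$ and $\A$ are finite, $|\A|=L$ and $\|r\|\le R_{\max}$. We put $V_{\max}\triangleq R_{\max}/(1-\gamma)$.
\end{assumption}

A stationary policy $\pi$ and the kernel $P$ act on functions by averaging:
\[
(\pi Q)(x)\triangleq\sum_{a\in\A}\pi(a|x)Q(x,a),\qquad
(PV)(x,a)\triangleq\sum_{x'\in\X}P(x'|x,a)V(x').
\]
Hence neither increases the norm or the span. A function $V$ on $\X$ is also regarded as a function on $\Z$ that ignores the action, so that $\pi V=V$.

Let $Q^\pi$ be the action-value function of $\pi$, and let $V^*$ and $Q^*$ be the optimal value and action-value functions. From the theory of MDPs \citep[chap.~6]{Put94} we use only the bound $\|Q^*\|\le V_{\max}$ and the Bellman equations
\begin{equation}\label{eq:bellman}
Q^\pi=r+\gamma P\pi Q^\pi,\qquad Q^*=r+\gamma PV^*,\qquad V^*(x)=\max_{a\in\A}Q^*(x,a).
\end{equation}
We define the \emph{gap} by
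\[
\Delta(x,a)\triangleq V^*(x)-Q^*(x,a),\qquad\forall(x,a)\in\Z.
\]
It is non-negative, and in every state $x$ it vanishes at some action $a^*(x)$.

\section{Dynamic Policy Programming}\label{sec:dpp}

DPP maintains action preferences $\Psi_k:\Z\to\mathbb{R}$. For $\eta\in(0,\infty)$, the policy of round $k$ is the soft-max policy
\begin{equation}\label{eq:policy}
\pi_k(a|x)\triangleq\frac{\exp(\eta\Psi_k(x,a))}{\sum_{a'\in\A}\exp(\eta\Psi_k(x,a'))}.
\end{equation}
We also allow $\eta=\infty$, in which case $\pi_k$ is any greedy policy for $\Psi_k$ and $(\log L)/\eta=0$. The exact update is
\begin{equation}\label{eq:dpp}
\Psi_{k+1}=\Psi_k+r+\gamma P\pi_k\Psi_k-\pi_k\Psi_k.
\end{equation}

\subsection{From DPP Recursion to Value Iteration on the Gap}

This subsection is motivation only. Take $\eta=\infty$ and consider the running total $W_k=\sum_{j<k}(\pi_j\Psi_j-V^*)$. Summing \eqref{eq:dpp} and maximizing over the action gives
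\[
W_{k+1}(x)=\max_{a\in\A}\bigl[-(k+1)\Delta+\gamma PW_k+(\Psi_0-Q^*)\bigr](x,a).
\]
This is a step of value iteration with reward $-(k+1)\Delta$, perturbed by the fixed function $\Psi_0-Q^*$. The reward changes with $k$, but its optimal value function is always zero, so $W_k$ stays bounded. The maximizing action must therefore keep $(k+1)\Delta$ bounded, and its gap is $O(1/k)$. Approximation errors and a finite $\eta$ only add to the perturbation.

\subsection{Performance Guarantee}

For exact updates, the argument gives half the bound of \citet[Section~3.2]{AGK}.

\begin{theorem}[Performance loss of exact DPP]\label{thm:exact}
Suppose that Assumption~\ref{asm} holds, $\eta\in(0,\infty]$ and $\|\Psi_0\|\le V_{\max}$. Then the policies generated by \eqref{eq:dpp} satisfy, for every $k\ge0$,
\[
\|Q^*-Q^{\pi_k}\|\le\frac{\gamma\bigl(4V_{\max}+\frac{\log L}{\eta}\bigr)}{(1-\gamma)^2(k+1)}.
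\]
In particular, $Q^{\pi_k}\to Q^*$.
\end{theorem}
\begin{proof}
This is the error-free case of Theorem~\ref{thm:main} below.
\end{proof}

\section{Dynamic Policy Programming with Approximation}\label{sec:approx}

We now allow an error in each update. We first state the finite-iteration and asymptotic bounds, and then determine the best coefficient $\kappa$ in \eqref{eq:agk}.

\subsection{The $\ell_\infty$-norm Performance-Loss Bounds}

Let $\epsilon_0,\epsilon_1,\dots$ be arbitrary real functions on $\Z$, which may depend on the iterates. With $\pi_k$ obtained from $\Psi_k$ as before, approximate DPP and its accumulated error are given by
\begin{equation}\label{eq:adpp}
\Psi_{k+1}=\Psi_k+r+\gamma P\pi_k\Psi_k-\pi_k\Psi_k+\epsilon_k,\qquad E_k\triangleq\sum_{j=0}^k\epsilon_j.
\end{equation}

\begin{theorem}[Performance loss of approximate DPP]\label{thm:main}
Suppose that Assumption~\ref{asm} holds, $\eta\in(0,\infty]$ and $\|\Psi_0\|\le V_{\max}$. Then the policies generated by \eqref{eq:adpp} satisfy, for every $k\ge0$,
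\begin{equation}\label{eq:main}
\|Q^*-Q^{\pi_k}\|\le\frac{1}{(1-\gamma)(k+1)}\left[\frac{\gamma\bigl(4V_{\max}+\frac{\log L}{\eta}\bigr)}{1-\gamma}+\sum_{j=0}^{k-1}\gamma^{k-j}\spn(E_j)\right].
\end{equation}
Since $\spn(E_j)\le2\|E_j\|$, the bound \eqref{eq:agk} holds with $\kappa=2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The asymptotic bound of \citet{AGK} follows with its original constant.

\begin{corollary}[Asymptotic performance loss]\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $\bar\varepsilon\triangleq\limsup_{k\to\infty}\|E_k\|/(k+1)$ is finite. Then
\[
\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{(1-\gamma)^2}\,\bar\varepsilon.
\]
\end{corollary}
\begin{proof}
For each $u>\bar\varepsilon$ there is a $B\ge0$ such that $\|E_j\|\le B+u(j+1)$ for all $j$. The sum in \eqref{eq:main} is then at most $2\gamma(B+uk)/(1-\gamma)$. Let $k\to\infty$, and then $u\downarrow\bar\varepsilon$.
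\end{proof}

In particular, the loss tends to zero whenever the average error does.

\subsection{The Coefficient of the Error Term}

The next result shows that the version of \eqref{eq:agk} with $\kappa=1$ cannot be proved by any method.

\begin{proposition}[The factor $2$ is necessary]\label{prop}
Let $\gamma\in(0,1)$, $\eta\in(0,\infty]$ and $\kappa<2$. There is an MDP with one state and two actions such that, with $\Psi_0=0$ and for every sufficiently large $k$, some sequence of errors violates \eqref{eq:agk}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Related Work}\label{sec:related}

The algorithm and the bound are due to \citet{AGK}. Their proof defines auxiliary functions $Q_k$ by a recursion with weights $(k-1)/k$ and $1/k$. One induction expresses $\Psi_k$ through $Q_k$ and $Q_{k-1}$. A soft-max estimate is then used to compare the Bellman operator of $\pi_k$ with the optimality operator, and a second induction bounds $\|Q^*-Q_k\|$. A final argument combines this bound at $k$ and at $k+1$ to control the policy. Our function $D_k$ in Appendix~\ref{app:main} equals $kQ_k+Q_0-(k+1)Q^*$ in their notation, and we use the same soft-max estimate. The savings are that \textbf{(i)} a telescoping sum replaces the auxiliary recursion and the first induction, \textbf{(ii)} no Bellman operators are compared, because the gap is non-negative and vanishes at an optimal action, and \textbf{(iii)} the inequality that propagates the error also bounds the expected gap of $\pi_k$.

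The closest later work is that of \citet{KUD17}, who treat a family containing value iteration, advantage learning and the log-sum-exp form of DPP. Their analysis also rests on an auxiliary sequence and a representation proved by induction. Besides restoring the factor $2$, they show that the exact preferences drift like $-k\Delta$. Our identity \eqref{eq:identity} is a finite-iteration form of that observation, with errors included. \citet{KUD19} refine the theory of this family under the name \emph{conservative value iteration}. Unrolling such recursions into sums of past values is a known device, used for instance by \citet{GZT22} and \citet{K22}.

Other analyses concern neighboring algorithms. \citet{VMom} prove a bound for momentum value iteration in which the errors are weighted by products of transition kernels. \citet{VLev} obtain a better dependence on the horizon in the error term for KL-regularized value iteration. They use a regularized evaluation step and assume that the action-value iterates stay bounded by $V_{\max}$, whereas \eqref{eq:agk} concerns the update \eqref{eq:adpp} with unrestricted errors.

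The individual tools we use are standard. Replacing $r$ by $-\Delta$ is reward shaping with potential $V^*$ \citep{NHR99}. Bounding an iterate on one side with the current policy and on the other with an optimal one is the usual step in the analysis of AVI \citep{Mun07}. The span is a classical tool for value iteration \citep[chap.~6]{Put94}, and \eqref{eq:loss} below is a form of the performance-difference lemma \citep{KL02}. Our contribution is to reduce the theorem to the single chain \eqref{eq:chain}, which to our knowledge has not been done before.

\section{Discussion and Future Work}\label{sec:disc}

We have derived the exact, approximate and asymptotic performance-loss bounds of DPP from one summed identity. The form of the policy enters only through \eqref{eq:soft}. Theorem~\ref{thm:main} therefore holds, with $c$ in place of $(\log L)/\eta$, for any policies whose expected preference is within $c$ of the largest preference in every state. The assumption on $\Psi_0$ enters only through $\spn(\Psi_0-Q^*)\le4V_{\max}$, so any initialization is allowed if $4V_{\max}$ is replaced by this span.

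We have not tried to recover the sharper guarantees that later work obtains for related algorithms with bounded iterates or random errors \citep{VLev,K22}. Since \eqref{eq:identity} holds pointwise, it may also help to shorten those analyses.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $c\triangleq(\log L)/\eta$. We first prove two standard facts. The first is that $\pi_k$ is nearly greedy:
\begin{equation}\label{eq:soft}
\Psi_k(x,a)\le(\pi_k\Psi_k)(x)+c,\qquad\forall(x,a)\in\Z.
\end{equation}
This is clear for $\eta=\infty$. For finite $\eta$ it follows from Jensen's inequality and \eqref{eq:policy}:
\[
e^{-\eta(\pi_k\Psi_k)(x)}\le\sum_{a'}\pi_k(a'|x)e^{-\eta\Psi_k(x,a')}=\frac{L}{\sum_{a'}e^{\eta\Psi_k(x,a')}}\le Le^{-\eta\Psi_k(x,a)}.
\]
The second is that a policy with a small expected gap has a small loss. By \eqref{eq:bellman}, every policy $\pi$ satisfies $Q^*-Q^\pi=\gamma P\pi\Delta+\gamma P\pi(Q^*-Q^\pi)$, and taking norms gives
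\begin{equation}\label{eq:loss}
\|Q^*-Q^\pi\|\le\frac{\gamma}{1-\gamma}\|\pi\Delta\|.
\end{equation}
It remains to bound $\|\pi_k\Delta\|$.

\paragraph{(i) Sum the updates.} For $k\ge0$, with $E_{-1}=0$, let
\[
W_k\triangleq\sum_{j=0}^{k-1}(\pi_j\Psi_j-V^*),\qquad D_k\triangleq\Psi_0-Q^*+E_{k-1}+\gamma PW_k.
\]
Since $r=V^*-\gamma PV^*-\Delta$, the update \eqref{eq:adpp} reads
\[
\Psi_{j+1}-\Psi_j=-\Delta+\gamma P(\pi_j\Psi_j-V^*)-(\pi_j\Psi_j-V^*)+\epsilon_j.
\]
Summing over $j<k$ and using $V^*=Q^*+\Delta$, we obtain
\begin{equation}\label{eq:identity}
W_k+\Psi_k-V^*+(k+1)\Delta=D_k.
\end{equation}

\paragraph{(ii) Read the sum in two ways.} Averaging \eqref{eq:identity} under $\pi_k$ gives $W_{k+1}+(k+1)\pi_k\Delta=\pi_kD_k$. Evaluating it at $(x,a^*(x))$, where $\Delta$ vanishes, and using \eqref{eq:soft} gives $D_k(x,a^*(x))\le W_{k+1}(x)+c$. Since $\Delta\ge0$, at every state we have
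\begin{equation}\label{eq:chain}
\boxed{\;\min D_k-c\;\le\;W_{k+1}\;\le\;W_{k+1}+(k+1)\pi_k\Delta\;\le\;\max D_k.\;}
\end{equation}
The two ends are constants that differ by $b_k\triangleq\spn(D_k)+c$. Hence
\begin{equation}\label{eq:two}
\spn(W_{k+1})\le b_k\qquad\text{and}\qquad(k+1)\|\pi_k\Delta\|\le b_k.
\end{equation}

\paragraph{(iii) Unroll.} Set $b_{-1}=0$. By \eqref{eq:two} and $W_0=0$, we have $\spn(PW_k)\le\spn(W_k)\le b_{k-1}$ for all $k\ge0$. Also $\spn(\Psi_0-Q^*)\le4V_{\max}$. The definition of $D_k$ therefore gives
\[
b_k\le4V_{\max}+c+\spn(E_{k-1})+\gamma b_{k-1},
\]
and so
\[
b_k\le\frac{4V_{\max}+c}{1-\gamma}+\sum_{j=0}^{k-1}\gamma^{k-1-j}\spn(E_j).
\]
By \eqref{eq:loss} and \eqref{eq:two}, $\|Q^*-Q^{\pi_k}\|\le\gamma b_k/((1-\gamma)(k+1))$, which proves \eqref{eq:main}. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:sharp}

Take one state, the actions $\A=\{-1,+1\}$, the reward $r(a)=a$ and $R_{\max}=1$. Let $\Psi_0=0$. Given $k\ge1$, choose
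\[
\epsilon_{k-1}=-(k+\sqrt k)\,r,\qquad\epsilon_k=-\epsilon_{k-1},
\]
and let all other errors be zero. Then $\|E_{k-1}\|=k+\sqrt k$, and every other $E_j$ vanishes. The right-hand side of \eqref{eq:agk} thus tends to $\kappa\gamma/(1-\gamma)$ as $k\to\infty$.

With one state, the term $\gamma P\pi_j\Psi_j-\pi_j\Psi_j$ in \eqref{eq:adpp} does not depend on the action. Therefore
\[
\Psi_k(+1)-\Psi_k(-1)=2k-2(k+\sqrt k)=-2\sqrt k,
\]
and $\pi_k$ selects the action $-1$ with probability $p_k=1/(1+e^{-2\eta\sqrt k})$, which equals $1$ if $\eta=\infty$. The value of $\pi_k$ is $(1-2p_k)/(1-\gamma)$ and the optimal value is $1/(1-\gamma)$. Hence
\[
\|Q^*-Q^{\pi_k}\|=\frac{2\gamma p_k}{1-\gamma}\longrightarrow\frac{2\gamma}{1-\gamma}>\frac{\kappa\gamma}{1-\gamma},
\]
and \eqref{eq:agk} fails for all large $k$. \qed

\medskip
For instance, with $\gamma=1/2$, $\eta=\infty$ and $k=100$, the loss is $2$, while the right-hand side of \eqref{eq:agk} with $\kappa=1$ is $142/101$.

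\end{document}
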